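# Slow convergence of the Full Alternate Jacobi Method on random images with finitely many grey levels

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how many sweeps the Full Alternate Jacobi Method (FAJM) needs to come close to a stationary point of an edge-preserving restoration energy. We consider the Cauchy and Geman–McClure estimators, in exact arithmetic, starting from the observed image. Up to the convexity threshold of the energy, polynomially many sweeps suffice on bounded data. For every regularization parameter beyond this threshold, we construct a finite set of grey levels, tuned to the parameters, on which this fails for almost all images. With probability tending to one, a uniformly random $m\times m$ image on these levels keeps the iterates at a fixed distance, in the maximum norm, from every stationary point during $\exp(\exp(c\sqrt{\log m}))$ sweeps. For the Cauchy estimator with parameter $5/3$ and a suitable scale, the levels can be consecutive integers. In that case the worst number of such sweeps over rectangular images of at most $n$ pixels is $2^{2^{\Theta(n)}}$. The longer proofs are in the appendices.

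**Key words:** robust cost functions, alternate minimization, average-case lower bounds

## 1 Introduction

Edge-preserving restoration minimizes the sum of a data term and of a robust penalty on the differences between neighboring pixels. The usual algorithms alternate between computing discontinuity weights and solving a weighted least squares problem [3, 7]. Mémin and Risset [11] observed that a circuit becomes simpler if the weights are refreshed after every Jacobi sweep. On their benchmark the resulting method, FAJM, was also several times faster than the classical alternation.

Such a circuit runs for a number of sweeps fixed in advance, 100 in their restoration design. The convergence analysis of [11] concludes that enough sweeps bring the iterate close to the stationary points, but does not say how many. Linear rates are known for convex half-quadratic minimization [2, 12]. For non-convex energies, related inexact schemes are known to converge, by the Kurdyka–Łojasiewicz inequality [4, 14]. These non-convex results give no count in terms of the image size.

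The closest lower bounds concern other problems. Du et al. [5] construct a function on which randomly initialized gradient descent takes exponential time to approach a local minimum. Hansen, Ibsen-Jensen and Miltersen [9] construct games on which value iteration takes doubly exponential time. Etessami and Yannakakis [6] and Ahmadi and Hall [1] study the worst-case difficulty of getting near a solution, as opposed to making a residual small. All these works concern specially built instances. We know of no superpolynomial lower bound for a half-quadratic method on random images.

Our purpose is to show that the convergence result of [11] cannot be given a polynomial rate, even on average, once the energy is non-convex. We build, from a fixed finite set of grey levels, a pattern of side $O(\ell)$ which delays FAJM for a time doubly exponential in $\ell$, *whatever the rest of the image contains*. A large random image on these levels contains such a pattern. Independence from the surroundings comes from the strict locality of FAJM, the property for which the method was introduced.

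Three ideas are borrowed. Repeated squaring is the standard source of doubly exponentially small quantities [6, 10]. Slow passage near a fixed point which has just disappeared is classical in dynamics [13]. The use of rare regions of a random medium goes back to Griffiths [8]. Our contribution is to realize them inside the unmodified restoration energy, along the orbit which starts at the data.

Section 2 recalls the method and states the bounds. Section 3 derives the slow patterns. The appendices contain the upper bounds and the analysis of the patterns.

## 2 Edge-preserving restoration

Let $S\subset\mathbb Z^2$ be a rectangle of $n$ sites with the 4-neighborhood system, and let $f\in\mathbb R^S$ be the observed image. A clique is a pair of neighbors $s\sim r$. The energy is
$$H(w)=\frac12\sum_s(w_s-f_s)^2+\sum_{\langle s,r\rangle}V(w_s-w_r),\qquad V(x)=\int_0^x\varphi,\quad \varphi(x)=\alpha x\beta(x),$$
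with
$$\beta(x)=\Big(1+\frac{x^2}{\sigma^2}\Big)^{-1}\ \text{(Cauchy)},\qquad \beta(x)=\Big(1+\frac{x^2}{3\sigma^2}\Big)^{-2}\ \text{(Geman–McClure)}.$$
In both cases $\sigma$ is the inflexion point of $V$. Put $\alpha_c=1$ for Cauchy and $\alpha_c=1/2$ for Geman–McClure. Then $\min\varphi'=-\alpha/(8\alpha_c)$. Since the Laplacian eigenvalues of finite grids have supremum 8, $H$ is convex on every grid exactly when $\alpha\le\alpha_c$. The restoration experiments of [11] use $\alpha=10$ and $\sigma=3$.

### 2.1 Full Alternate Jacobi Minimization

Define
$$G_s(w)=w_s-f_s+\sum_{r\sim s}\varphi(w_s-w_r),\qquad D_s(w)=1+\alpha\sum_{r\sim s}\beta(w_s-w_r).$$
Thus $G=\nabla H$, and $\theta\le 1/D_s\le1$ with $\theta=1/(1+4\alpha)$. FAJM is the iteration
$$w^0=f,\qquad w^{k+1}_s=\frac{f_s+\alpha\sum_{r\sim s}\beta(w^k_s-w^k_r)\,w^k_r}{D_s(w^k)}=w_s^k-\frac{G_s(w^k)}{D_s(w^k)}.\tag{1}$$
Arithmetic is exact throughout the paper.

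Let $\Omega=\{G=0\}$. We call $w$ *$\varepsilon$-unsettled* on a set of sites if every $\bar w\in\Omega$ differs from $w$ by more than $\varepsilon$ at some site of that set. Let $N_\varepsilon(f)$ be the number of indices $k$ with $\operatorname{dist}_\infty(w^k,\Omega)>\varepsilon$. All stationary points count as success here, including saddles and points to which the orbit does not converge.

### 2.2 Bounds on the number of sweeps

**Theorem 1.** *Take either estimator, $\sigma>0$ and $\alpha>\alpha_c$. There are a finite set $\Gamma\subset\mathbb R$ and constants $\varepsilon,k_1,C>0$ such that the following hold for every large integer $\ell$.*

*(a) There is a square pattern of side at most $C\ell$, with values in $\Gamma$, such that in every image containing a copy of it, $w^k$ is $\varepsilon$-unsettled on that copy for all*
$$k_1\le k\le 2^{2^{\ell-2}}.$$

*(b) There is an image with values in $\Gamma$, at most $C$ rows and at most $C\ell$ columns, on which $w^k$ is $\varepsilon$-unsettled for the same $k$.*

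The set $\Gamma$ does not depend on $\ell$, so the delay does not come from increasingly precise data. In one case we obtain ordinary quantized images.

**Theorem 2.** *For the Cauchy estimator with $\alpha=5/3$, there are integers $\sigma$ and $q$ such that Theorem 1 holds with $\Gamma=\{0,\dots,q-1\}$ and $\varepsilon=1$.*

**Corollary 1.** *In the setting of Theorem 1 or 2, let the pixels of an $m\times m$ image be independent, each taking every value of $\Gamma$ with probability at least a fixed $\pi_0>0$. There are $c,C>0$ such that:*

*(a) with probability tending to one as $m\to\infty$,*
$$\operatorname{dist}_\infty(w^k,\Omega)>\varepsilon\quad\text{for all}\quad k_1\le k\le\exp\big(\exp(c\sqrt{\log m})\big);$$

*(b) for all large $k$ and all $m\ge C\log\log k$,*
$$\frac1{m^2}\,\mathbb E\,\operatorname{dist}_2(w^k,\Omega)^2\ \ge\ \exp\big(-C(\log\log k)^2\big).$$

The time in (a) exceeds every power of $m$. Part (b) excludes any mean square rate $k^{-\gamma}$, $\gamma>0$, uniform in the image size. The next theorem shows that the threshold and the double exponential are sharp.

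**Theorem 3.** *Fix the estimator and $\alpha,\sigma,q,\varepsilon>0$.*

*(a) For $m\times m$ images with values in $[0,q]$, $N_\varepsilon=O(\log m)$ if $\alpha<\alpha_c$, and $N_\varepsilon=O(m^2\log m)$ if $\alpha=\alpha_c$.*

*(b) If $\alpha$ and $\sigma^2$ are rational, every $n$-pixel image with integer values in $[0,q]$ has $N_\varepsilon\le2^{2^{O(n)}}$.*

In the setting of Theorem 2, the maximum of $N_1$ over images of at most $n$ pixels is therefore $2^{2^{\Theta(n)}}$.

## 3 Derivation of slow patterns

### 3.1 Methodology

Iteration (1) commutes with adding a constant to $f$, and with multiplying $f$ and $\sigma$ by a common factor. We therefore take $\sigma=1$. Then
$$\varphi'(x)=\alpha\frac{1-x^2}{(1+x^2)^2}\qquad\text{or}\qquad\varphi'(x)=\alpha\frac{1-x^2}{(1+x^2/3)^3}.$$
The odd function $\varphi$ has its only maximum at 1. Its derivative is positive on $(-1,1)$, is minimal at $\sqrt3$, and satisfies $\varphi'\le\alpha\beta$ and $|\varphi'|\le\alpha$. On $(\sqrt3,\infty)$ we have $\varphi'<0<\varphi''$. The functions $\beta$, $\varphi$ and all their derivatives are bounded and vanish at infinity.

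A clique with difference 1 transmits a perturbation only at second order, and always with the same sign. We nest $\ell$ closed contours of such cliques around a *core* which converges to a degenerate stationary point. A perturbation from outside is squared at each contour. What reaches the core is enough to destroy that stationary point, but too small to affect the iteration for a very long time.

**The pattern.** For $s=(i,j)$ write $M=\max(|i|,|j|)$ and $M'=\min(|i|,|j|)$. A core is a set $\mathcal C\subset\{M<h\}$, with $\{M\le h\}\setminus\mathcal C$ connected, in which each site has a level (1 or 2) and a real offset $w^\circ_s$.

Choose an integer $L\ge2$ and a large number $K$. Let $g(i)=0$ for $0\le i\le h$. Let the slope $g(h+i+1)-g(h+i)$, $i\ge0$, be the $4L$-periodic piecewise linear function taking the values $0,1,0,-1,0$ at $i=0,L,2L,3L,4L$. The function $g$ takes finitely many values.

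Let $\Pi=\{M\le h+2L\ell\}$, and call $\Pi\setminus\mathcal C$ the *background*. Define a reference field on $\Pi$ by
$$w_s^*=\begin{cases}g(M)+(1-1/L)\,g(M')&\text{on the background},\\ K\cdot\operatorname{level}(s)+w_s^\circ&\text{on the core}.\end{cases}$$
The pattern consists of the values
$$f_s=w_s^*+\sum_{r\sim s,\ r\in\Pi}\varphi(w_s^*-w_r^*)\qquad(s\in\Pi),\tag{2}$$
surrounded by a *frame* $\{M=h+2L\ell+1\}$ on which $f=(-1)^{\ell+1}K$. For a fixed core and fixed $L,K$, these values lie in a finite set independent of $\ell$.

The *strip version* is the image made of the rows $|j|\le h$ of the pattern. The cliques of $\Pi$ cut by this restriction have reference difference zero, so (2) still holds. Everything below applies to both versions.

**The rings.** Along a clique exactly one of $M,M'$ changes. For $0\le j<\ell$, the cliques joining $M=h+(2j+1)L$ to the next value of $M$ have outward reference difference $(-1)^j$. We call them *seams*. Every other background clique has reference difference at most $1-1/L$ in absolute value.

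The seams divide $\Pi$ into a central block $R_0\supset\mathcal C$ and rings $R_1,\dots,R_\ell$. For even $j$, $R_j$ holds the lower end of all its seams; for odd $j$, the upper end. In the strip version each ring has two components.

For $u=w-w^*$, the gradient on $R_0$ is $G=F(u)+p$, where
$$F_s(u)=u_s+\sum_{r\sim s,\ r\in R_0}\big[\varphi(w_s^*-w_r^*+u_s-u_r)-\varphi(w_s^*-w_r^*)\big]$$
and
$$p_s=\sum_{r\sim s,\ r\in R_1}\big[\varphi(1)-\varphi(w_r-w_s)\big]\ge0.$$
The vector $p$ is supported on the set $\partial R_0$ of sites adjacent to $R_1$. Put $Q=F'(0)$.

**Requirements on the core.** The *isolated core* is the graph on $\mathcal C$ which keeps only the cliques between sites of equal level. Its data are $w^\circ_s+\sum_r\varphi(w_s^\circ-w_r^\circ)$, so that $w^\circ$ is stationary. Let $Q^\circ$ and $D^\circ$ be its Hessian and its denominators at $w^\circ$.

As $K\to\infty$ we have $Q\to Q^\circ\oplus Q^{b}$. Here $Q^b$ is the identity plus a Laplacian with positive weights on the connected background of $R_0$. Its inverse has strictly positive entries.

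A core is *admissible* if it satisfies three conditions.

- **(C1)** $Q^\circ$ is positive semidefinite with kernel spanned by a vector $v^\circ$, and $\sum\varphi''(w^\circ_s-w^\circ_r)(v^\circ_s-v^\circ_r)^3>0$, the sum being over the cliques of the isolated core.
- **(C2)** On the isolated core, FAJM converges to $w^\circ$. The numbers $y_k^\circ=\sum_sD^\circ_sv^\circ_s(w^k_s-w^\circ_s)$ are positive, and $\liminf y^\circ_{k+1}/y^\circ_k\ge1$.
- **(C3)** For each $L$ and all large $K$, after changing the offsets by amounts tending to zero as $K\to\infty$, the matrix $Q$ has a kernel vector $v\to(v^\circ,0)$ which is nonnegative on $\partial R_0$. Moreover, for each such $K$, the only sufficiently small solution of $F(u)+p=0$ with $p\ge0$ supported on $\partial R_0$ is $u=p=0$.

Appendix B proves the following.

**Proposition 1.** *Given an admissible core, take $L$ sufficiently large and then $K$ sufficiently large, with the offsets of (C3). Then the patterns and their strip versions have the properties (a) and (b) of Theorem 1, respectively.*

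### 3.2 Examples of cores

**The diamond.** Let $\alpha>\alpha_c$ and $\mathcal C=\{|i|+|j|\le\rho\}$, all at level 1. Let $\Lambda$ be the largest eigenvalue of the form $\sum(x_s+x_r)^2$ over its cliques. The constant vector gives $\Lambda\ge16\rho^2/(2\rho^2+2\rho+1)$, so $\Lambda\varphi'(\sqrt3)<-1$ for large $\rho$. Fix such a $\rho$, and take $\omega>\sqrt3$ with $\Lambda\varphi'(\omega)=-1$. The offsets form a checkerboard which is low on the boundary:
$$w^\circ_s=\varsigma_s\,\omega/2,\qquad\varsigma_s=(-1)^{i+j+\rho+1}.$$

**The rational core.** For the Cauchy estimator with $\alpha=5/3$, take the following 21 sites. Numbers are offsets at level 1, and $*$ is a site of level 2 with offset 0.
$$\begin{array}{ccccc}&*&-1&*&\\ *&1&0&1&*\\ -1&0&2&0&-1\\ *&1&0&1&*\\ &*&-1&*&\end{array}$$

Appendix C proves the following.

**Proposition 2.** *Both cores are admissible. The rational core needs no change of offsets in (C3).*

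### 3.3 Derivation results

*Proof of Theorems 1 and 2.* Apply Proposition 1 to the diamond, and let $\Gamma$ collect the values used in both versions. This gives Theorem 1. With the rational core and an integer $K$, all these values are rational. Multiply them by a common denominator $\sigma\ge1/\varepsilon$, then add an integer to make them nonnegative. This gives Theorem 2. ∎

*Proof of Corollary 1.* Let $b=O(\ell)$ be the side of the pattern. The image contains $\lfloor m/b\rfloor^2$ disjoint blocks of side $b$. Independently, each equals the pattern with probability at least $\pi_0^{b^2}$.

For (a), take $\ell=\lfloor c'\sqrt{\log m}\rfloor$ with $c'$ so small that $\pi_0^{b^2}\ge1/m$. The probability of finding no copy is at most $\exp(-\lfloor m/b\rfloor^2/m)$, which tends to zero.

For (b), take $\ell=\lceil\log_2\log_2k\rceil+2$. Each copy contributes at least $\varepsilon^2$ to $\|w^k-\bar w\|_2^2$, for every $\bar w\in\Omega$. For $m\ge b$ the expectation per pixel is thus at least $\varepsilon^2\pi_0^{b^2}/(4b^2)$. ∎

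## 4 Conclusion

For the two estimators of [11], FAJM approaches the stationary set in polynomially many sweeps on every finite set of grey levels if and only if $\alpha\le\alpha_c$. Beyond the threshold, and on suitable levels, the failure concerns almost all large images. A polynomial number of sweeps can then be justified in general only by a weaker requirement, such as a small residual.

These results do not conflict with the experiments of [11], which use small images and stop on small increments. Our constants are not optimized and our grey levels are tuned to the parameters. In particular we prove no lower bound for 8-bit images at $\alpha=10$, for rounded arithmetic, or for several Jacobi sweeps per weight update. On square images, in the setting of Theorem 2, the worst case is only located between $2^{2^{\Omega(m)}}$ and $2^{2^{O(m^2)}}$.

## A Upper bound proofs

A prime on a variable of the iteration denotes its value after one sweep. The first lemma is a quantitative form of the descent property stated in [11]. It applies to any subgraph of the grid, and so to isolated cores.

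**Lemma 1.** *The iterates stay in $[\min f,\max f]$ and satisfy*
$$H(w')\le H(w)-\tfrac12\theta^2\|G(w)\|_2^2.$$
*Hence their accumulation points are stationary. All iterates and all stationary points satisfy $|w_s-f_s|\le4\varphi(1)$.*

*Proof.* By (1), each new value is a weighted average of $f_s$ and of old values. Since $\beta$ decreases on $\mathbb R^+$, $V(x)$ is concave in $x^2$, so
$$V(x+t)\le V(x)+\varphi(x)t+\tfrac12\alpha\beta(x)t^2.$$
Put $\Delta=w'-w$ and use $(\Delta_s-\Delta_r)^2\le2\Delta_s^2+2\Delta_r^2$. Then
$$H(w')-H(w)\le G\cdot\Delta+\sum_s(D_s-\tfrac12)\Delta_s^2=-\tfrac12\|\Delta\|_2^2\le-\tfrac12\theta^2\|G\|_2^2.$$
Finally, $w_s'-f_s$ is a convex combination of $w_s-f_s$ and $-\sum_r\varphi(w_s-w_r)$. At a stationary point these two numbers are equal. ∎

We use the following result.

**Theorem 4 (Jeronimo, Perrucci and Tsigaridas [10, Theorem 1]).** *Let $T\subset\mathbb R^\nu$, $\nu\ge2$, be a compact connected component of a set defined by $t$ polynomial equations and non-strict inequalities. Suppose that these polynomials and a polynomial $P$ have degree at most an even integer $d$, and integer coefficients of absolute value at most $B$. If $\min_TP\ne0$, then*
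$$|\min_TP|\ge\big(2^{4-\nu/2}\max(B,2\nu+2t)\,d^\nu\big)^{-\nu2^\nu d^\nu}.$$

*Proof of Theorem 3.* In both parts $H\ge0$ and $H(f)=O(n)$.

(a) The largest Laplacian eigenvalue of the grid is $8\cos^2(\pi/2m)$. So $H$ is strongly convex with modulus
$$\mu=1-(\alpha/\alpha_c)\cos^2(\pi/2m)\ge\max(1-\alpha/\alpha_c,\ m^{-2}).$$
Since $\|G\|_2^2\ge2\mu(H-\min H)$, Lemma 1 gives $\frac\mu2\|w^k-\bar w\|_2^2\le(1-\mu\theta^2)^kH(f)$, where $\bar w$ is the minimizer. Both bounds follow.

(b) Fix an integer $J\ge1/\varepsilon$, and cover $[0,q]^n$ by the closed cubes of the lattice $J^{-1}\mathbb Z^n$. An iterate counted by $N_\varepsilon$ lies in a cube containing no stationary point.

Introduce one variable for each weight $\beta(w_s-w_r)$. The graph of the weights over this cube is compact and connected. It is defined in at most $3n$ variables by $O(n)$ conditions of degree at most 6. On it, $\|G\|_2^2$ is a positive polynomial of degree at most 4. After clearing fixed denominators all coefficients are $O(n)$. Theorem 4 gives $\|G\|_2^2\ge2^{-2^{O(n)}}$ on the cube, and Lemma 1 bounds the number of such iterates. ∎

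## B Proof of Proposition 1

Lemma 2 bounds what passes through the rings. Lemma 3 shows that no stationary point lies near $w^*$. Lemma 4 shows that the iterates nevertheless stay near $w^*$. No constant depends on $\ell$ or on the image outside the pattern.

Call a clique meeting $\Pi$ *long* if it joins the background to the core or to the frame, or joins two different levels. By Lemma 1, for fixed $L$ its difference is at least $K-O(1)$ in absolute value, at every iterate and every stationary point. Let $\tau$ bound the total absolute contribution of long cliques to $G_s$, to $D_s$ and to (2), for $s\in\Pi$. We can take $\tau\to0$ as $K\to\infty$, uniformly in time and in the surroundings.

For $|d|\le1$ and real $t$, put $\kappa=\min(\varphi'(d),\alpha\beta(d+t))\ge0$. Since $\varphi'\le\alpha\beta$, we have $\kappa=\varphi'(d)+O(|t|)$. There is therefore $A\ge1$, depending only on $\alpha$ and the estimator, with
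$$|\varphi(d+t)-\varphi(d)-\kappa t|\le At^2/16.\tag{3}$$
Put $\eta=\theta/(4A)$, fix $L\ge8\alpha/\eta$, and require $\tau\le\theta\eta/2$. Let $U_j$ be the maximum of $|u|=|w^k-w^*|$ over the background sites of $R_j$, and set
$$E_k=(1-\theta/2)^k\eta+2\tau/\theta,\qquad\delta=\eta\,2^{1-2^{\ell-1}}.$$

**Lemma 2.** *At time $k$ every $U_j$ is at most $\min(\eta,E_k)$. There are numbers $X=X_k\in[0,E_k]$ such that*
$$U_1\le X+\delta,\qquad X'\le(1-\theta/2)X+AU_0^2.$$

*Proof.* Extend the background formula for $w^*$ to all of $\mathbb Z^2$. Consecutive differences along a row or a column then differ by at most $2/L$. In this extension the cliques leading into the core or out of $\Pi$ have difference zero. By (2), initially $|u_s|\le4\alpha/L+\tau\le\eta$ on the background.

Apply (3) to each background clique at a background site $s$. This gives
$$D_su_s'=\Big(D_s-1-\sum_r\kappa_{sr}\Big)u_s+\sum_r\kappa_{sr}u_r+\text{error}.$$
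The coefficients on the right are nonnegative and sum to $D_s-1$. Moreover $\kappa_{sr}=0$ on seams. Consequently
$$U_j'\le(1-\theta)U_j+A\max(U_{j-1},U_j,U_{j+1})^2+\tau,\tag{4}$$
with $U_{-1}=U_{\ell+1}=0$. The term $\tau$ is absent for $0<j<\ell$.

If $U=\max_jU_j\le\eta$, then $U'\le(1-\theta/2)U+\tau\le\eta$. This proves the first claim.

Put $b_j=\eta\,2^{1-2^{\ell-j}}$, so that $b_1=\delta$, $b_\ell=\eta$ and $2Ab_{j+1}^2=\theta b_j$. Let $X=\max_{1\le j\le\ell}(U_j-b_j)_+\le\eta$. The term $j=\ell$ always vanishes. For $0<j<\ell$, (4) gives
$$U_j'\le(1-\theta)(b_j+X)+2Ab_{j+1}^2+2AX^2+AU_0^2\le b_j+(1-\theta/2)X+AU_0^2.\qquad∎$$

**Lemma 3.** *For each large $K$ there is $\varepsilon_0>0$ such that no $\bar w\in\Omega$ satisfies both $|\bar w-w^*|\le\varepsilon_0$ on $R_0$ and $|\bar w-w^*|\le1/(4L)$ on $\Pi\setminus R_0$.*

*Proof.* Suppose that $u=\bar w-w^*$ satisfies these bounds. On $R_0$ we have $F(u)+p=0$, so (C3) gives $u=p=0$ there if $\varepsilon_0$ is small.

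Inside a ring all differences of $\bar w$ lie in $(-1,1)$, where $\varphi'>0$. By the mean value theorem, stationarity on $R_j$ reads
$$(I+\mathcal L_j)u=(-1)^{j+1}p^{(j)},$$
where $\mathcal L_j$ is a Laplacian with positive weights. Each seam contributes $\varphi(1)-\varphi(\bar w_{\rm upper}-\bar w_{\rm lower})\ge0$ to $p^{(j)}$. Each clique to the frame contributes $(-1)^\ell\varphi(\bar w_s-\bar w_r)>0$ to $p^{(\ell)}$.

The inverse of $I+\mathcal L_j$ is strictly positive on each component. Hence, if $u$ vanishes at one site of a component, then $p^{(j)}$ and $u$ vanish on that whole component.

A seam with zero contribution has difference exactly 1, so $u$ has the same value at its two ends. The identity $u=0$ thus spreads from $R_0$ through all the rings, and forces $p^{(\ell)}=0$. This contradicts the contribution of the frame. ∎

**Lemma 4.** *For all large $K$ there are $k_0$ and $C_1$ such that, for large $\ell$,*
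$$\max_{R_0}|w^k-w^*|\le\frac{C_1}{k-k_0}\qquad\text{for }k_0<k\le2^{2^{\ell-2}}.$$

*Proof.* On $R_0$ use the inner product with weights $D_s^*=D_s(w^*)$. Normalize $v$, and likewise $v^\circ$, to unit length. Write $u=yv+z$ on $R_0$ with $z\perp v$, and put
$$Z=\|z\|+X,\qquad N=|y|+Z+\delta.$$

*One sweep.* By (C1) and the convergence of $Q$, the eigenvalues of $(D^*)^{-1}Q$ on $v^\perp$ are bounded below by a positive constant for large $K$. They are at most $2-\theta$, because $\varphi'\le\alpha\beta$ implies $Q\preceq2D^*-I$.

Suppose $N\le1$. Since $\varphi'(1)=0$, we have $p=O(N^2)$. Thus
$$G=Qz+O(N^2),\qquad u'=u-(D^*)^{-1}G+O(N\|G\|).$$
Taylor's formula and $Qv=0$ give
$$v\cdot F(u)=c_Ky^2+O(\|u\|\,\|z\|+\|u\|^3),\qquad c_K=\tfrac12\sum_{\langle s,r\rangle\subset R_0}\varphi''(w_s^*-w_r^*)(v_s-v_r)^3,\tag{5}$$
where the dot is the ordinary scalar product. By (C1), $c_K$ has a positive limit. By (C3), $v\cdot p\ge0$. Together with Lemma 2 this yields
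$$Z'\le(1-\gamma)Z+CN^2,\qquad y-CN^2\le y'\le y-cy^2+CN(Z+N^2).\tag{6}$$
The positive constants $\gamma,c,C$ do not depend on large $K$, since $R_0$ is fixed and the derivatives of $\varphi$ and $\beta$ are bounded.

*An invariant cone.* Choose $\lambda\in(0,1)$ with $3C\lambda\le c/4$. Choose $y_*\in(0,1/3)$ with $27Cy_*\le c/4$ and $18Cy_*\le\gamma\lambda$. Suppose that
$$Z\le\lambda y,\qquad\delta\le y\le y_*.\tag{7}$$
Then $N\le3y$, and (6) gives
$$y/2\le y-9Cy^2\le y'\le y-\tfrac c2y^2,\qquad Z'\le\lambda(y-9Cy^2)\le\lambda y'.$$
So (7) persists until $y<\delta$, and meanwhile
$$c/2\le1/y'-1/y\le18C.\tag{8}$$

*Entering the cone.* Decompose the orbit of the isolated core in the same way. The same expansion gives
$$\|z^\circ_{k+1}\|\le(1-\gamma)\|z_k^\circ\|+C(y_k^\circ+\|z_k^\circ\|)^2$$
for large $k$. By (C2), the ratio $\varrho_k=\|z_k^\circ\|/y_k^\circ$ eventually satisfies $\varrho_{k+1}\le(1-\gamma/2)\varrho_k+o(1)$, so it tends to zero. Condition (C2) also gives $(1-\theta/2)^k/y_k^\circ\to0$.

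For fixed $k$ and $K\to\infty$, the values of $u$ on the core tend to those of the isolated core, because $\tau\to0$. With Lemma 2 and $v\to(v^\circ,0)$, we obtain
$$y_k\to y_k^\circ,\qquad\limsup_{K\to\infty}Z_k\le\|z_k^\circ\|+C'(1-\theta/2)^k,$$
uniformly in $\ell$ and in the surroundings. Fix $k_0$ such that $y^\circ_{k_0}<y_*$ and the last bound is less than $\lambda y^\circ_{k_0}/2$. For large $K$ and $\ell$, (7) then holds at time $k_0$, with $y_{k_0}\ge y^\circ_{k_0}/2$.

By (8), condition (7) remains true as long as
$$2/y^\circ_{k_0}+18C(k-k_0)\le1/\delta.$$
For large $\ell$ this includes all $k\le2^{2^{\ell-2}}$. During that time $\|u\|\le2y\le4/(c(k-k_0))$. ∎

To conclude, fix $K$ large enough for the three lemmas and for $2\tau/\theta\le1/(16L)$. By Lemmas 2 and 4 there is $k_1$ such that, for $k_1\le k\le2^{2^{\ell-2}}$, we have $|u|\le\varepsilon_0/2$ on $R_0$ and $|u|\le1/(8L)$ on the rings. By Lemma 3, $w^k$ is then $\varepsilon$-unsettled on $\Pi$ with $\varepsilon=\min(\varepsilon_0/2,\,1/(8L))$. This proves Proposition 1. ∎

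## C Proof of Proposition 2

### C.1 The diamond

Let $e>0$ be the Perron vector associated with $\Lambda$, and use the coordinates $x_s=\varsigma_s(w_s-w^\circ_s)$.

**(C1).** The Hessian form is $\sum x_s^2-\Lambda^{-1}\sum(x_s+x_r)^2$. It is positive semidefinite with kernel $\mathbb Re$, so $v_s^\circ=\varsigma_se_s$. The cubic sum is $\varphi''(\omega)\sum(e_s+e_r)^3>0$.

**(C2).** Put $\chi(t)=\varphi(\omega)-\varphi(\omega+t)$. Then $0<\chi(t)<t/\Lambda$ for $t>0$. Initially $x_s=\deg(s)\varphi(\omega)>0$. A sweep replaces $x_s$ by a convex combination of $x_s$ and $\sum_r\chi(x_s+x_r)$, so $x$ stays positive.

A nonzero stationary point $x\ge0$ would satisfy
$$e\cdot x=\sum(e_s+e_r)\chi(x_s+x_r)<\Lambda^{-1}\sum(e_s+e_r)(x_s+x_r)=e\cdot x,$$
which is impossible. By Lemma 1, $x\to0$. Positivity makes $y^\circ_k$ comparable to $\|x\|$. The linearized sweep preserves $y^\circ$, so $y^\circ_{k+1}=y_k^\circ+O((y_k^\circ)^2)$.

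**(C3).** Replace $\omega$ by a nearby $\tilde\omega$. As $K\to\infty$, the least eigenvalue of $Q$ tends to $1+\Lambda\varphi'(\tilde\omega)$, which has the sign of $\tilde\omega-\omega$. By continuity it vanishes for some $\tilde\omega=\omega_K\to\omega$. Since zero is a simple eigenvalue of the limit, there is a kernel vector $v\to(v^\circ,0)$.

Let $\tilde Q$ be the background block of $Q$. The background rows of $Qv=0$ read
$$(\tilde Qv)_s=\sum_{r\sim s,\ r\in\mathcal C}\varphi'(w_s^*-w_r^*)\,v_r.$$
Both factors in each term are negative, because the cliques are long and the boundary of the diamond is low. Since $\tilde Q\to Q^b$, its inverse is strictly positive for large $K$. Hence $v>0$ on the background.

Fix $K$, and let $u=yv+z$ be a small solution of $F(u)+p=0$. From $Qz=-p+O(\|u\|^2)$ we get $\|z\|=O(\|p\|+y^2)$. By (5),
$$0=c_Ky^2+v\cdot p+O\big(\|u\|(y^2+\|p\|)\big).$$
The first two terms are together at least a positive multiple of $y^2+\|p\|$. So $y=0$, $p=0$ and $z=0$. ∎

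### C.2 The rational core

We call the sites of level 1 with offsets $2,0,1,-1$ the *center*, the *arms*, the *diagonals* and the *tips*. The sites of level 2 are the *spacers*; they have no clique in the isolated core. The center and the arms form the *star*. We have
$$\varphi(1)=\tfrac56,\quad\varphi''(1)=-\tfrac56,\quad\varphi(2)=\tfrac23,\quad\varphi'(2)=-\tfrac15,\quad\varphi''(2)=\tfrac4{75}.$$

**(C1).** Every clique leaving the star has difference $\pm1$. Thus $Q^\circ$ is the identity off the star, and $I-\mathcal L/5$ on it. The star Laplacian $\mathcal L$ has eigenvalues $0,1,1,1,5$. The kernel vector $v^\circ$ equals 4 at the center, $-1$ on the arms and 0 elsewhere. The cubic sum is $(80-20+10)/3>0$.

**(C2).** By symmetry the orbit has the values $2+x$, $-a$, $1+d$ and $-1-t$ on the center, arms, diagonals and tips. Put $e=a-t$, $B=\alpha\beta(1-e)$, and
$$\chi(\xi)=\varphi(2)-\varphi(2+\xi)=\frac{\xi(3+2\xi)}{3(\xi^2+4\xi+5)},\qquad\psi(\zeta)=\varphi(1)-\varphi(1+\zeta)=\frac{5\zeta^2}{6(\zeta^2+2\zeta+2)}.$$
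Note that $\psi(-e)=Be^2/2$. A sweep is
$$\begin{aligned}x'&=x+[4\chi(x+a)-x]/D_x,\\ a'&=a+[\chi(x+a)+2\psi(a+d)-Be^2/2-a]/D_a,\\ d'&=d+[2\psi(a+d)-d]/D_d,\\ t'&=B(t+e^2/2)/(1+B),\end{aligned}$$
where $D_x,D_d>1$ and $D_a\ge1+B$. The initial point $(x,a,d,t)=(\frac83,\frac32,\frac53,\frac56)$ lies in the region
$$x>0,\qquad0\le d\le\tfrac53,\qquad t\ge0,\qquad a\le\tfrac{11}6,\qquad0\le e\le1.\tag{9}$$

This region is invariant. The conditions on $x,d,t$ are immediate, since $0\le\chi<\frac23$ and $0\le\psi<\frac56$ on $\mathbb R^+$. Since $2\psi(a+d)\le2\psi(\frac72)<1$,
$$\frac{B(a-e^2/2)}{1+B}\le a'\le a+\frac{11/6-a}{1+B}\le\frac{11}6.$$
The left inequality gives $e'\ge Be(1-e)/(1+B)\ge0$. The identity $B(1-e+e^2/2)=\frac56$ gives $a-t'-1=(a-\frac{11}6)/(1+B)$, so the middle inequality gives $e'\le1$.

Now consider a stationary point in the closure of (9). Put $\xi=x+a$ and $\zeta=a+d$. Then
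$$\xi=4\chi(\xi)+a,\qquad d=2\psi(\zeta),\qquad a-\chi(\xi)=d-t\le d.$$
From $\zeta^2+2\zeta+2\ge\frac{14}3\zeta$ we get $d\le\frac5{14}\zeta$, that is, $d\le\frac59a$. We also have $d\le a^2$, because
$$a=\frac{\zeta(\zeta^2+\zeta/3+2)}{\zeta^2+2\zeta+2},\qquad(\zeta^2+\zeta/3+2)^2\ge4\zeta^2+\tfrac43\zeta+4\ge\tfrac53(\zeta^2+2\zeta+2).$$
It follows that $\chi(\xi)\ge\frac49a$, whence $a\le\frac9{25}\xi$ and $\xi\le\frac{25}4\chi(\xi)$.

If $\xi>0$, the last inequality says $12\xi^2-2\xi-15\le0$, so $\xi<2$. Then
$$\frac2{15}\xi^2\le\frac{\xi^2(2+3\xi)}{3(\xi^2+4\xi+5)}=\xi-5\chi(\xi)=a-\chi(\xi)\le a^2\le\frac{81}{625}\xi^2,$$
which is false. So $\xi=0$ and all four variables vanish. By Lemma 1 the orbit converges to $w^\circ$.

Finally, $y^\circ=4(D^\circ_xx+D_a^\circ a)$ is positive and comparable to $x+a$. In $y^\circ_{k+1}-y_k^\circ$ the linear terms cancel, since $\chi'(0)=\frac15$. The term $2\psi(a+d)$ is nonnegative. The remaining terms are $o(x+a)$, since $0\le e\le a$ and $D\to D^\circ$. Hence $\liminf y^\circ_{k+1}/y^\circ_k\ge1$.

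**(C3).** For every $K$ the star is a separate block of $Q$, so $v=(v^\circ,0)$ is an exact kernel vector. The other block, $Q_W$, tends to $I\oplus Q^b$.

Let $p\ge0$ be supported on $\partial R_0$, and put $x=Q_W^{-1}p$. For large $K$ we have $\|x\|=O(\|p\|)$, and $x\ge c\|p\|$ on the background with $c>0$ independent of $K$. Long cliques have $\varphi'=O(K^{-2})$, so the rows of the core sites give $x=O(K^{-2}\|p\|)$ on tips, diagonals and spacers.

Outside the star, a diagonal is adjacent only to spacers, whereas a tip also has one background neighbor $r$. Their rows therefore give
$$x_{\rm diag}=O(K^{-4}\|p\|),\qquad x_{\rm tip}=\varphi'(K-1)\,x_r+O(K^{-4}\|p\|).$$
Since $\varphi'(K-1)\sim-\alpha K^{-2}$, for each large $K$ there is $c'>0$ such that
$$\tfrac12\sum_{\rm tips}x_s^2-4\sum_{\rm diagonals}x_s^2\ge c'\|p\|^2.\tag{10}$$

Fix such a $K$ and let $u$ be a small solution of $F(u)+p=0$. Then $u=yv+O(\|u\|^2)$ on the star, for some $y$, and $u=-x+O(\|u\|^2)$ elsewhere. In particular $\|u\|=O(|y|+\|p\|)$. Expanding the sixteen cliques which meet the star, we find
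$$0=\tfrac{12}5\,v\cdot F(u)=32y^2-2\sum_{\rm diagonals}(y-x_s)^2+\sum_{\rm tips}(y-x_s)^2+O(\|u\|^3).$$
Use $(y-x_s)^2\le2y^2+2x_s^2$ on the diagonals and $(y-x_s)^2\ge x_s^2/2-y^2$ on the tips. With (10), this gives
$$0\ge12y^2+c'\|p\|^2-O(\|u\|^3).$$
Hence $y=0$, $p=0$ and $u=0$. ∎
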